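# Pushing Spatial Compactness into Sequential Pattern Mining: A Quadratic Barrier and a Sharp Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SPLITTER mines fine-grained patterns in semantic trajectories by listing all frequent category sequences and checking spatial compactness afterwards. It can list exponentially many sequences even when none of them yields a pattern. We determine how much of this work is avoidable. Let N be the number of category sequences that do yield a pattern. Given an exact test for this property and a constant number of categories, it suffices to examine O(N²) sequences. Conversely, a miner that sees the data only through the snippets of the sequences it examines needs Ω(N²) of them. When the groups of places are fixed in advance, all patterns can be listed in time N² times a polynomial in the input size. Under the Strong Exponential Time Hypothesis (SETH), no algorithm has a smaller exponent, even one that only approximates the optimal coverage. We then let the miner also report sequences that exceed the variance threshold by a constant factor c, and count these in N. The optimal exponent remains 2 for every c < 2 and drops to 1 at c = 2. For q averaged constraints the classification has three parts. With fixed groups, mining is not output-polynomial for c < q unless P = NP, has optimal exponent 2 for q ≤ c < q + 1 under SETH, and has polynomial delay for c ≥ q + 1.

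## 1. INTRODUCTION

A semantic trajectory records the places an object visits, each with a time, a location and a category. Zhang et al. [15] introduced *fine-grained sequential patterns* for such data. These are frequent sequences of groups of places in which every group lies in one category, every transition takes at most Δt, and the spatial variance of the groups is at most ρ on average. Their algorithm SPLITTER first lists the frequent category sequences, called *coarse patterns*, and then searches each one for compact sub-patterns.

The first step ignores ρ, so its effort may be wasted. Suppose two objects each make 2n visits within time Δt, alternating between a shop and a restaurant. One object uses a single shop and a single restaurant in the east, and the other does the same far to the west. With support threshold 2, all 2ⁿ category sequences of length n are coarse patterns, and none has a compact sub-pattern. The waste is visible on real data too: in [15], 79 coarse patterns give 34 fine-grained ones, and the loss is traced to coarse patterns with scattered movements.

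Can the spatial constraint be pushed into the first step? The obvious attempt is to stop growing a pattern once it is no longer compact, but this loses patterns. Take three groups with variances 0, 1, 0, and let ρ = 1/3. The pattern is compact, while its first two groups and its last two groups are not. Deleting the middle group restores compactness, but may destroy the support, because the outer visits can be more than Δt apart. So a valid pattern need not contain any valid pattern that is one group shorter.

The same difficulty arises whenever an average constraint meets a maximum gap. Averages have long been classed as "tough" constraints in sequence mining [11], and several pruning methods address them [5, 6]. To our knowledge, no output-sensitive upper or lower bound was known for the combination.

**Contributions.** We measure a miner in two ways. The first is its number of *probes*, where a probe fetches what SPLITTER's first step passes to its second step for one category sequence. The second is its running time with unrestricted access to the data. Let m be the input size, C the set of categories, and N the number of category sequences that yield a pattern.

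(1) We give an algorithm that finds all N sequences with at most |C|(N+1)² probes. We show that N²/192 probes are necessary on some databases with nine categories, even for randomized miners.

(2) When the groups are fixed in advance, all patterns can be listed in time (N+1)²·poly(m) and polynomial space. Under SETH the exponent 2 is optimal, even for approximating the coverage objective of [15] within a factor 2^(m^(1/8)).

(3) We determine what is gained by relaxing ρ to cρ and counting the relaxed sequences in N. The exponent is 2 for all c < 2 and is 1 from c = 2 on. This is the case q = 1 of the classification for q averaged constraints in Table 1.

**Table 1: Mining with q averaged constraints and slack c (both constant).**

| Slack | Probes | Time with fixed groups |
|---|---|---|
| 1 ≤ c < q | exponential in the pattern length, even if N = 0 | not poly(m, N) unless P = NP |
| q ≤ c < q+1 | O(N²) per category, and Ω(N²/log⁴N) | (N+1)²·poly(m); exponent optimal under SETH |
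| c ≥ q+1 | O(N) per category | polynomial delay |

All lower bounds hold whether the groups are fixed or freely chosen as in [15]. With free groups, our upper bounds count calls to an exact second step. We do not bound the time of that step, which SPLITTER implements heuristically.

## 2. PRELIMINARIES

### 2.1 Problem Description

Each place has a category in C and a location in the plane. A trajectory is a sequence of places with strictly increasing timestamps. The first definition is from [15].

**DEFINITION 1 (G-SEQUENCE AND SUPPORT).** A G-sequence T = G₁ → ⋯ → G_k is a sequence of nonempty groups of places. A trajectory *contains* T if it has a subsequence p₁, …, p_k with p_i ∈ G_i whose consecutive timestamps differ by at most Δt. The *support* of T is the number of trajectories containing it, and T is *frequent* if its support is at least σ ≥ 1.

Throughout, each group lies within one category. The *parent* of T is the word over C that lists the categories of its groups. We call categories *letters* and write ε for the empty word.

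We consider two models. With *free groups*, any nonempty subset of a category is a group. With *fixed groups*, the only groups are entire categories. The second model describes one mining round of the methods GRID and HC in [15], once their precomputed groups are renamed as categories.

Fix q nonnegative, polynomial-time computable costs f₁, …, f_q on groups, and a threshold ρ > 0. The setting of [15] is q = 1 with f₁ the variance, that is, the mean squared distance to the centroid. In our lower bounds for q > 1, each place has q planar attributes and f_j is the variance of the j-th.

**DEFINITION 2 (COMPACT AND FERTILE).** For c ≥ 1, T is *c-compact* if (1/k) Σ_i f_j(G_i) ≤ cρ for every j. A nonempty word is *c-fertile* if it is the parent of a frequent c-compact G-sequence. We write F_c for the set of c-fertile words.

For q = 1, the fine-grained patterns of [15] are the frequent 1-compact G-sequences. Two patterns *overlap* if they have equal length and their groups intersect at every position. The goal in [15] is a non-overlapping set of fine-grained patterns with maximum total support, called *coverage*.

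Patterns with different parents never overlap. Hence every optimal solution contains at least one pattern for each word of F₁, and its patterns have no other parents. So F₁ is exactly what an ideal first step would deliver, and |F₁| is at most the size of an optimal solution. With fixed groups, F₁ is itself the optimal solution.

**DEFINITION 3 (MINING WITH SLACK).** The problem MINE(q, c) is to list, without repetition, a set R with F₁ ⊆ R ⊆ F_c. We write N = |F_c|.

**DEFINITION 4 (PROBE).** A *snippet* of a word w is a sequence of places that occurs in some trajectory under the constraint Δt and whose categories spell w. A *probe* of w returns all snippets of w, each with the set of objects containing it. A *probing miner* knows the places and the parameters, and accesses the trajectories only by probes. Its other computation is free.

A probe of w determines the support of every G-sequence with parent w, and hence whether w is c-fertile. With fixed groups this test takes poly(m) time: for each trajectory and each i, compute the visits at which an occurrence of the first i letters can end.

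The constants q and c are fixed, and c is rational. SETH [7] states that for every δ > 0 there is a d such that satisfiability of d-CNF formulas on v variables cannot be decided in time O(2^((1−δ)v)).

### 2.2 Overview

A contiguous part of a frequent G-sequence is frequent, since an occurrence can be restricted to it [13]. Section 3 combines this fact with one greedy segmentation. The segmentation shows that every pattern arises by joining two shorter patterns, possibly empty, across one group. With slack 2, it shows that every pattern can be grown one group at a time.

Section 4 shows that joining is unavoidable below slack 2. We put the two halves of a truth assignment in two cheap stretches, separated by one expensive group. A pattern that crosses this group is compact only if it is long enough to contain the whole assignment. So only about 2ⁿ patterns are visible, while one more may hide among 4ⁿ pairs.

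## 3. MINING FERTILE PATTERNS

### 3.1 Greedy Segmentation

Given numbers x₁, …, x_k ≥ 0 and λ > 0, call a nonempty interval of positions *light* if its mean is at most λ, and *heavy* otherwise. The next lemma is a discrete form of Riesz's rising sun lemma [12].

**LEMMA 1.** *The positions split into consecutive intervals B₁, …, B_r, E, with r ≥ 0 and E possibly empty, such that:*

*(a) each B_i is heavy, while its nonempty proper prefixes and all nonempty prefixes of E are light;*

*(b) if the whole sequence is light, then E is nonempty and every suffix B_i ⋯ B_r E is light;*

*(c) |E| ≥ k − (x₁ + ⋯ + x_k)/λ.*

PROOF. Scan from the left, and close the current interval as soon as it becomes heavy. Let E be what remains. This gives (a). For (b), the sum of x_i − λ is at most 0 over the whole sequence and positive over each B_i. So E is nonempty, and removing B₁, B₂, … keeps the sum at most 0. For (c), note that λ(|B₁| + ⋯ + |B_r|) ≤ x₁ + ⋯ + x_k. ∎

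### 3.2 Joining Two Patterns

**Algorithm 1: JOIN.**
```
1  list ← (ε); t ← 0
2  while t < length of list do
3     t ← t + 1
4     foreach ordered pair (u, v) from the first t entries
           in which the t-th entry occurs do
5        foreach letter a do
6           probe uav
7           if uav is c-fertile and not in list then append and output it
```

**THEOREM 1.** *For c ≥ q, JOIN solves MINE(q, c) with at most |C|(N+1)² probes, and makes its i-th output within |C|i² probes. With fixed groups it takes poly(m) time per probe, and a depth-first variant runs in time (N+1)²·poly(m) and space poly(m).*

PROOF. Processing the first t entries takes |C|t² probes. The list has at most N + 1 entries, and the i-th output is found while one of the first i entries is processed. This gives the probe bounds. Only c-fertile words are output, so it remains to show that all of F₁ is found.

Let A consist of ε and the words whose nonempty prefixes all lie in F_c. Let J be the least set that contains ε and satisfies

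  u ∈ A, a ∈ C, v ∈ J, uav ∈ F_c ⟹ uav ∈ J.

Taking v = ε and using induction on length shows that A is contained in J and in the final list. A second induction shows that the final list contains J.

Now let T be frequent and 1-compact. Apply Lemma 1 with x_i = Σ_j f_j(G_i) and λ = qρ. The whole sequence is light. Since costs are nonnegative, every light interval of T is q-compact. It is also frequent, so its parent lies in F_c.

By (a), the parent of E lies in A ⊆ J, and the parent of each B_i has the form ua with u ∈ A. By (b), the parent of B_i ⋯ B_r E lies in F_c. Downward induction on i puts it in J. Hence F₁ ⊆ J.

The depth-first variant is given in the Appendix. ∎

### 3.3 Growing One Group at a Time

**Algorithm 2: GROW.**
```
1  list ← (ε)
2  foreach entry w of list, including entries appended later, do
3     foreach letter a and each w' in {wa, aw} do
4        probe w'
5        if w' is c-fertile and not in list then append and output it
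```

**THEOREM 2.** *For c ≥ q + 1, GROW solves MINE(q, c) with at most 2|C|(N+1) probes. With fixed groups, a depth-first variant has polynomial delay and uses polynomial space.*

PROOF. The probe bound is immediate. Let T be frequent and 1-compact, of length k. Apply Lemma 1 with the same x_i as before and λ = (q+1)ρ. Since Σ x_i ≤ qρk, part (c) gives |E| ≥ k/(q+1).

Every nonempty prefix of E is light, hence (q+1)-compact. Every suffix of T that contains E has length at least k/(q+1) and total f_j-cost at most ρk for each j, so it is (q+1)-compact too. GROW therefore builds the parent of E by appending letters, and then the parent of T by prepending letters.

The depth-first variant is given in the Appendix. ∎

The probe that accepts a word also tells whether it is 1-fertile. So for q = 1, GROW recovers F₁ exactly, with a number of probes linear in |F₂|.

## 4. LOWER BOUNDS

### 4.1 Templates and Rigid Databases

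Let X and Y be disjoint sets of n Boolean variables each.

**DEFINITION 5 (TEMPLATE).** A *template* is a sequence of K *layers*, divided into consecutive *blocks*. Each block has letters of its own, which share one cost vector in {0,1}^q. Blocks are of two kinds.

- A *plain* block has one letter, which all its layers offer.
- A *variable* block has one layer for each variable of X, or one for each variable of Y, or a single layer for a *private* variable used nowhere else. Its i-th layer offers the two letters (i mod 2, 0) and (i mod 2, 1). The second component is the value of the variable.

A block has at most four letters, however long it is. An assignment α to all variables of the template spells a word W(α) of length K. A *window* I is a nonempty interval of layers, and W(α)[I] is the corresponding substring. A window is *complete* if it contains a layer of every variable in X ∪ Y. In our templates the whole sequence is complete, and no window inside one block is. Put

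  𝓛₀ = { W(α)[I] : α any assignment, I an incomplete window }.

This set is closed under taking nonempty substrings, and has no word of length K.

**Places.** Each letter a has places p_a⁰ and p_a¹. In attribute j they are at distance 2 if the j-th cost of a is 1, and they coincide otherwise. If the cost vector is zero, they are a single place. The variances of the category thus equal its cost vector.

In all our databases, Δt = 4 and σ is the number of trajectories. Some trajectories use only the places p⁰, and the others use only the places p¹. Every group of a frequent G-sequence must then be an entire category. We call a database with this last property *rigid*.

On a rigid database the two models agree, and SPLITTER's second step has nothing to choose. We may therefore speak of frequent words and c-compact words, and F_c consists of the words that are both.

We use two kinds of database, one for probes and one for running time. For a finite substring-closed set 𝓛 of nonempty words, D(𝓛) has two trajectories. Both list all words of 𝓛, with 3 time units between consecutive letters and 10 between words. One uses the places p⁰ and the other p¹. The frequent words are exactly those of 𝓛, and the answer to a probe of w depends only on w and on whether w ∈ 𝓛.

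**LEMMA 2.** *Let 𝓛 and 𝓛₁, …, 𝓛_t ⊇ 𝓛 be finite and substring-closed. Suppose the sets 𝓛_i ∖ 𝓛 are pairwise disjoint and each contains a 1-compact word. Then a probing miner that solves MINE(q, c) with probability at least 2/3 on every database makes at least t/3 probes in expectation on D(𝓛).*

PROOF. Let w_i ∈ 𝓛_i ∖ 𝓛 be 1-compact. The miner outputs w_i with probability at least 2/3 on D(𝓛_i), and at most 1/3 on D(𝓛). With the same random bits, the two runs agree until a word of 𝓛_i ∖ 𝓛 is probed. So on D(𝓛) such a word is probed with probability at least 1/3. Sum over the t disjoint sets. ∎

**LEMMA 3.** *If the words W(α) of a template are 1-compact, then such a miner makes at least 4ⁿ/3 probes in expectation on D(𝓛₀).*

PROOF. For each of the 4ⁿ assignments β to X ∪ Y, let 𝓛_β consist of 𝓛₀ and the nonempty substrings of all W(α) with α extending β. A word of 𝓛_β ∖ 𝓛₀ comes from a complete window, so it displays the value of every variable of X ∪ Y. It also crosses a block boundary, which fixes its position in the template. Hence it determines β, and the sets 𝓛_β ∖ 𝓛₀ are disjoint. Each contains a word W(α), so Lemma 2 applies. ∎

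The databases D(𝓛) are exponentially large. The next lemma obtains a similar effect with polynomial size.

**LEMMA 4.** *Given a template and a CNF formula φ on X ∪ Y, one can build in polynomial time a rigid database D_φ such that:*

*(a) if α satisfies φ, then W(α) is frequent;*

*(b) if φ is unsatisfiable, then every frequent word lies in 𝓛₀.*

*If φ has s literal occurrences and the template has v variables, then D_φ has O((s+v)K) visits.*

PROOF. See Appendix. ∎

### 4.2 Two Families of Templates

**Peaks and valleys.** Let g be a positive multiple of q, and let h ≥ 2n + 2. The template is

  V₀ s₁ V₁ s₂ ⋯ s_g V_g,  with K = (g+1)h + g layers.

The *peak* s_i is a one-layer plain block whose cost is the unit vector e_j with j ≡ i (mod q). The *valley* V_i has h layers, all of cost zero. It consists, in order, of a variable block, a plain block, a private variable and another variable block. Both outer blocks carry X when i is even, and Y when i is odd. Set ρ = g/(qK), so that every W(α) is 1-compact.

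**LEMMA 5.** *Suppose that*

  c·g·(h + 2n) < qK.  (1)

*Then the number of c-compact words in 𝓛₀ is at least 2ⁿ and at most M = (g+1)h²2^(n+1).*

PROOF. A peak together with the n layers on each side of it forms a complete window. Consider an incomplete window that contains a peak.

- It cannot contain three peaks, as it would contain the n layers on both sides of the middle one.
- If it contains two, it contains the valley between them, so it extends at most n − 1 layers beyond each. Its length is at most h + 2n.
- If it contains one, it extends at most n − 1 layers on one side and at most h on the other. Its length is at most h + n.

In the coordinate of that peak, the mean cost of the window is thus at least 1/(h+2n), which exceeds cρ by (1). So every c-compact word of 𝓛₀ comes from a window inside one valley. There are at most (g+1)h² such windows, and each involves at most n + 1 variables. The 2ⁿ words of an X-block give the lower bound. ∎

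We use two choices of parameters.

- **Choice I.** For c < q + 1, take g = q and h = max{2n+2, ⌈2cn/(q+1−c)⌉}. Then c(h+2n) ≤ (q+1)h < K, so (1) holds. There are O(q) letters, and M = O(n²2ⁿ).
- **Choice II.** For q = c = 1 and any g, take h = 2ng + 2. Then g(h+2n) < (g+1)h < K, so (1) holds.

**Plateaus.** Let 1 ≤ c < q and h = ⌈2cn(q−1)/(q−c)⌉. Take q plain blocks of length h, the j-th with cost e_j. Between each two consecutive ones, insert an X-block followed by a Y-block, both with cost (1, …, 1). Then K = qh + 2n(q−1) = O(n). Set ρ = (h + 2n(q−1))/K.

**LEMMA 6.** *In the plateau template, every W(α) is 1-compact and no word of 𝓛₀ is c-compact.*

PROOF. In every coordinate the total cost is ρK, which gives the first claim. The choice of h gives cρK ≤ qh < K, so cρ < 1. An incomplete window meets at most one plain block. Hence some coordinate equals 1 on all its layers, and its mean cost there exceeds cρ. ∎

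### 4.3 Probes and Running Time

**THEOREM 3.** *Consider a probing miner that solves MINE(q, c) with probability at least 2/3 on every database. Its expected number of probes is*

*(a) at least N²/192 on databases with nine categories and arbitrarily large N, if q = c = 1;*

*(b) Ω(N²/log⁴N) on databases with O(q) categories and arbitrarily large N, if c < q + 1;*

*(c) at least 4ⁿ/3, for every n, on a database with O(q) categories, N = 0 and frequent words of length O(n), if c < q.*

PROOF. In each case Lemma 3 gives 4ⁿ/3 probes on D(𝓛₀), so we only need to estimate N.

(a) Take an X-block of cost 0, one plain layer of cost 1 and a Y-block of cost 0, with n ≥ 2 and ρ = 1/(2n+1). This uses nine letters. The only 1-compact window that contains the middle layer is the whole template. A variable block spells at most 2^(l+1) words of length l. Hence 2ⁿ ≤ N < 2^(n+3), and 4ⁿ/3 > N²/192.

(b) With Choice I, Lemma 5 gives 2ⁿ ≤ N = O(n²2ⁿ).

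(c) With the plateau template, Lemma 6 gives N = 0. ∎

The next two theorems concern deterministic algorithms with unrestricted access to the database.

**THEOREM 4.** *The following hold even on rigid databases with O(q) categories.*

*(a) If c < q + 1 and SETH holds, then for no η > 0 can MINE(q, c) be solved in time (N+1)^(2−η)·poly(m).*

*(b) If c < q, then MINE(q, c) cannot be solved in time poly(m, N) unless P = NP.*

PROOF. (a) Suppose such an algorithm exists, with η < 1. Given a d-CNF formula φ on 2n variables, with no repeated clause, build D_φ using Choice I. Its size is polynomial in n for fixed d. Run the algorithm for the number of steps that its time bound allows when N = M. Answer "unsatisfiable" exactly when it halts without having output a word of length K.

If φ is unsatisfiable, then F_c ⊆ 𝓛₀ by Lemma 4, and N ≤ M by Lemma 5. So the algorithm halts in time and outputs no such word. If α satisfies φ, then W(α) ∈ F₁, so the algorithm cannot halt without outputting it.

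The answer is therefore correct. The time taken is 2^((1−η/2)·2n)·poly(n) for every fixed d, contradicting SETH.

(b) Use the plateau template. By Lemmas 4 and 6, F_c is empty if φ is unsatisfiable, and F₁ is nonempty otherwise. Running the algorithm for the time it is allowed when N = 0 decides satisfiability in polynomial time. ∎

SPLITTER does not promise optimal coverage. One might hope that giving up completeness avoids the barrier, but it does not.

**THEOREM 5.** *Let q = c = 1 and assume SETH. For no η > 0 is there an algorithm that, on every rigid database, runs in time (N+1)^(2−η)·poly(m) and outputs non-overlapping fine-grained patterns whose coverage is at least 2^(−m^(1/8)) times the optimum.*

PROOF. See Appendix. ∎

On rigid databases, JOIN attains the exact optimum in time (N+1)²·poly(m). So under SETH, exact and very crude solutions have the same optimal exponent.

### 4.4 Discussion

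In this subsection q = 1.

**Both constraints are needed for the barrier.** Suppose the mean variance is replaced by the maximum variance. Then F₁ is closed under nonempty prefixes, and |C|(N+1) probes suffice. Suppose instead that Δt = ∞. Then deleting a group of largest variance from a longer pattern preserves both frequency and compactness. So F₁ is generated by single insertions, with at most |C|(ℓ+1)(N+1) probes, where ℓ bounds the trajectory length.

**Short patterns.** The patterns found on real data in [15] have length at most 3. For such patterns the threshold is exactly 3/2.

A 1-compact pattern of length at most 3 has a group of variance at most ρ, and any two of its groups have mean variance at most 3ρ/2. So GROW finds it when c ≥ 3/2.

For c < 3/2, take t letters of cost 0 and t letters of cost 1, with ρ = 1/3. Let 𝓛 contain all single letters and all two-letter words with one letter of each cost. Then N = t. Any one of the t³ words with costs 0, 1, 0 can be added to 𝓛 without breaking substring closure. Lemma 2 gives t³/3 = |C|N²/6 probes. Thus the factor |C| in Theorem 1 is needed as well.

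**Exact pruning of prefixes is hard.** Take one plain layer of cost 1, followed by an X-block and a Y-block of cost 0, with ρ = 1/(2n+1). By Lemma 4, the first letter extends to a fertile word in D_φ exactly when φ is satisfiable. So deciding whether a prefix is worth growing is NP-hard, even on rigid databases. JOIN never has to decide this.

## 5. RELATED WORK

Srikant and Agrawal [13] introduced maximum gaps, and observed that only contiguous subsequences then inherit frequency. Aoga et al. [1] treat gap and span constraints by constraint programming. Zhang et al. [15] handle gaps by projecting on every occurrence of a prefix. Their first step and both of their baselines check the variance after the frequent sequences have been listed.

For itemsets, an average constraint becomes prefix-closed once the items are sorted [10]. Bonchi and Lucchese [3] generalize this to constraints that survive the deletion of some element. The deletion argument for Δt = ∞ in Section 4.4 is of their kind. A maximum gap permits neither reordering nor arbitrary deletion.

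The closest earlier work pushes averages into sequence mining. Pei et al. [11] identify them as tough constraints and give pruning rules, which Chen et al. [5] develop further. Hosseininasab et al. [6] combine gaps and averages, allowing the more general case in which values are attached to individual visits. They use decision diagrams to test, within each sequence, whether a prefix has a feasible extension. These methods are evaluated experimentally, and we know of no bound on their work in terms of the output size.

Counting database queries as the cost of mining follows Mannila and Toivonen [8]. Lemma 2 is the standard argument for unstructured search. Dividing the variables of a formula into two halves is the split-and-list idea used by Williams [14], and our depth-first variants use reverse search [2].

Capelli and Strozecki [4] showed under the Exponential Time Hypothesis that the exponents of incremental polynomial time form a strict hierarchy. Their technique is to pad a hard problem with easy solutions, and the valleys play this role in our reduction. Mary [9] has recently proved lower bounds on output-polynomial enumeration of minimal transversals in hypergraphs of bounded dimension. Theorems 1 and 4 give a mining problem, fine-grained patterns with fixed groups, whose incremental exponent is exactly 2 under SETH. In particular, under SETH it has no polynomial-delay algorithm.

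## 6. CONCLUSIONS

We determined how far the spatial constraint can be pushed into the first step of SPLITTER. Given an exact second step, the number of category sequences examined can be made quadratic in the number that matter, and no probing miner does better. With fixed groups, the same exponent governs the running time under SETH. The exponent becomes 1 exactly when the variance threshold is relaxed by a factor of at least 2.

Two questions remain. One is whether the logarithmic factors in Theorem 3(b) can be removed with a constant number of categories. The other is whether Theorem 4(a) survives when the support threshold may also be relaxed by a constant factor, since our reduction sets σ to the number of trajectories.

## 7. REFERENCES

[1] J. O. R. Aoga, T. Guns, and P. Schaus. Mining time-constrained sequential patterns with constraint programming. *Constraints*, 22(4), 2017.

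[2] D. Avis and K. Fukuda. Reverse search for enumeration. *Discrete Applied Mathematics*, 65, 1996.

[3] F. Bonchi and C. Lucchese. Pushing tougher constraints in frequent pattern mining. In *PAKDD*, 2005.

[4] F. Capelli and Y. Strozecki. On the complexity of enumeration. arXiv:1703.01928, 2017.

[5] E. Chen, H. Cao, Q. Li, and T. Qian. Efficient strategies for tough aggregate constraint-based sequential pattern mining. *Information Sciences*, 178(6), 2008.

[6] A. Hosseininasab, W.-J. van Hoeve, and A. A. Cire. Constraint-based sequential pattern mining with decision diagrams. In *AAAI*, 2019.

[7] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.

[8] H. Mannila and H. Toivonen. Levelwise search and borders of theories in knowledge discovery. *Data Mining and Knowledge Discovery*, 1(3), 1997.

[9] A. Mary. Lower bounds for minimal-transversal enumeration of bounded-dimension hypergraphs and the maximum minimal hitting set problem. arXiv:2610.28012, 2026.

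[10] J. Pei, J. Han, and L. V. S. Lakshmanan. Mining frequent itemsets with convertible constraints. In *ICDE*, 2001.

[11] J. Pei, J. Han, and W. Wang. Mining sequential patterns with constraints in large databases. In *CIKM*, 2002.

[12] F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *Journal of the London Mathematical Society*, 7, 1932.

[13] R. Srikant and R. Agrawal. Mining sequential patterns: Generalizations and performance improvements. In *EDBT*, 1996.

[14] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.

[15] C. Zhang, J. Han, L. Shou, J. Lu, and T. La Porta. Splitter: Mining fine-grained sequential patterns in semantic trajectories. *PVLDB*, 7(9), 2014.

## APPENDIX

**Depth-first variant for Theorem 1.** We list J ∖ {ε}, which lies between F₁ and F_c. With fixed groups, membership in F_c, and hence in A, can be tested in polynomial time. So can membership in J, by dynamic programming over the suffixes of the word.

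For a nonempty w ∈ J, let its *predecessor* be the shortest v ∈ J such that w = uav with u ∈ A and a ∈ C. This makes J a tree rooted at ε, of depth at most m. At a node v, run through all pairs (u, a) ∈ A × C. Enter and output uav if it lies in J and has predecessor v. Since w and v determine u and a, every word is entered once.

The set A is prefix-closed, so it can be scanned depth-first in polynomial space and time |A|·poly(m). Both A and J have at most N + 1 elements, which gives the time bound. The stack holds one triple (v, u, a) per level. ∎

**Depth-first variant for Theorem 2.** Let Z be the final list of GROW. A nonempty word lies in Z exactly when it lies in F_c and deleting its first or its last letter gives a word of Z. With fixed groups, dynamic programming over substrings decides this in polynomial time.

Let the predecessor of a nonempty w ∈ Z be w without its last letter if that word lies in Z, and w without its first letter otherwise. Traverse the resulting tree depth-first, and output each nonempty word on entry. The children of w are among the at most 2|C| distinct words wa and aw. The depth is at most m, so O(m|C|) candidates are tested before the next output or termination. ∎

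**Proof of Lemma 4.** We may assume that φ has no empty clause. Add the clause z ∨ ¬z for every variable z of the template.

The *lane* of a literal goes through the K layers in order and visits the letters that each layer offers, with one exception. In the layers of the literal's variable, it visits only the letter that makes the literal true. The visits of layer i take place at time 3i and, if there is a second one, at time 3i + 1.

Each clause gives two trajectories. Both concatenate the lanes of the clause's literals, shifted in time so that consecutive lanes are more than 4 apart. The first trajectory uses the places p⁰ and visits value 0 before value 1 within a layer. The second uses the places p¹ and visits value 1 before value 0. With σ equal to the number of trajectories, the database is rigid and has the stated size.

In a lane, visits in consecutive layers are between 2 and 4 time units apart. Visits in layers farther apart are at least 5 apart. So each step of an occurrence either moves to the next layer or stays within a layer.

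(a) If α satisfies φ, then every clause, including the added ones, has a true literal. The lane of that literal visits the letter of W(α) in every layer. Hence both trajectories of the clause contain W(α).

(b) Let w be frequent. We first show that no occurrence of w has a step within a layer. Such a step reads two letters of the same block and parity, in the order used by that trajectory. The other trajectory of the same clause cannot read these two letters in this order. Within a layer it visits them in the opposite order, and consecutive layers differ in block or in parity. This contradicts the frequency of w. So every occurrence of w reads one letter from each layer of some window, within one lane.

Suppose all letters of w belong to one block. The layers of a block carry distinct variables, if any, so w = W(α)[I] for some α and some window I inside that block. This window is incomplete, and so w ∈ 𝓛₀.

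Otherwise, two consecutive letters of w belong to different blocks. They can only be read at the boundary between those blocks, so all occurrences of w use the same window I. For each variable z, the word w occurs in the lane of z or in the lane of ¬z. Hence all layers of z in I show the same value, and w = W(α)[I] for some α.

Suppose I is complete. For each clause of φ, the word w occurs in the lane of one of its literals. The window contains a layer of that literal's variable, and there the lane visits only the satisfying value. So α satisfies φ, which is impossible. Hence I is incomplete and w ∈ 𝓛₀. ∎

**Proof of Theorem 5.** Suppose such an algorithm exists, with η < 1. Let φ be a d-CNF formula on 2n variables with no repeated clause. Let s be n plus its number of literal occurrences, so that s is polynomial in n for fixed d.

Build D_φ using Choice II with g = s². Then h = O(s³) and K = O(s⁵), and the template has O(s²) variables. By Lemma 4, D_φ has O(s⁷) visits, each taking O(log s) bits. For large s we thus have m ≤ s⁸, and the approximation factor is at most 2^s. Also M = 2ⁿ·poly(s).

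The database is rigid, so its fine-grained patterns correspond to the words of F₁, and no two of them overlap. Each has support σ. The optimal coverage is therefore σN.

If φ is unsatisfiable, then N ≤ M by Lemmas 4 and 5. If φ is satisfiable, the g + 1 private variables can be set arbitrarily in W(α), so N ≥ 2^(g+1). In that case the algorithm must output at least 2^(s²+1−s) patterns, which is more than M for large s.

Run the algorithm for the number of steps allowed when N = M. Answer "unsatisfiable" exactly when it halts with at most M outputs. This decides φ in time 2^((1−η/2)·2n)·poly(n) for every fixed d, contradicting SETH. ∎
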